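# Tight Regret Bounds for Caching Policies That Score Files from a Linear Sketch

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cache can save memory by replacing per-file counters with a linear sketch of the request counts. We determine the cost in regret for capacity $C$, horizon $T$ and catalog size $N$ with $C^2\le T\le N\le T^{O(1)}$, against oblivious requests. Among policies that compute the cache from $k$ linear counters with integer coefficients bounded by $T$, the minimax regret is $\Theta(\min\{T,\sqrt{CT}+CT\ln N/k\})$. For $k\ge CT^{\Omega(1)}$, the same holds for policies that rescore only the requested file and cache the $C$ highest scores. The rate is attained by Follow-the-Perturbed-Leader on a Count-Min sketch with a trimmed-mean estimator. We also show that for $C\ge2$ the FTPL-JL policy of Zhang, Alouf and Neglia has worst-case regret $\Omega(\min\{T,CT/\sqrt k\})-2C$, which disproves its published guarantee.**

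***Index Terms*—caching, regret, linear sketches, lower bounds, Follow-the-Perturbed-Leader.**

## I. Introduction

Online learning gives caching policies that compete with the best static cache on every request sequence. With unrestricted memory, the optimal regret is $\Theta(\sqrt{CT})$ [2], [3]. Follow-the-Perturbed-Leader (FTPL) [4] attains it using one counter per file [5]. For a large catalog these counters are expensive. TinyLFU [6] uses a sketch instead but has no regret guarantee, and the guarantee of LFU-Lite [7] is for stochastic requests.

Zhang, Alouf and Neglia [1] proposed to store a $k$-dimensional linear image of the request counts, and to score each file from that image when it is requested. Their policy, FTPL-JL, uses a Johnson-Lindenstrauss (JL) matrix. They state a regret bound of $\sqrt{2C(1+\ln N)T}$ for every $k$. We ask how good this design can be when the matrix, the estimator and the perturbation are all chosen freely.

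Two lines of work come closest. Finding the items of frequency $\phi$ in a stream with deletions takes $\Omega(\phi^{-1}\log^2N)$ bits [11], and there are related bounds for sparse recovery [12]. However, identification bounds do not by themselves bound regret. In prediction with experts, low regret is possible with far less memory than is needed to identify a good expert [10], [15]. That problem has its own memory lower bounds [9], [10], but their instances reward many experts in each round, whereas a request rewards one file. We know of no earlier tight tradeoff between sketch size and caching regret.

Our contributions are the following.

- For $C^2\le T\le N$, we prove that a policy that computes its cache from a linear sketch needs $\Omega((CT/R)\ln N\ln T)$ bits to guarantee regret $R\le c_0T$, where $c_0$ is an absolute constant. If it rescores only the requested file and caches the highest scores, it needs $\Omega((CT/R)\ln(T/R)\ln T)$ bits.
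- We give a policy, FTPL-TM, with regret $O(\sqrt{CT}+CT/w+C\ln N)$ and $O(w\ln(Nw))$ counters. For $C^2\le T\le N\le T^{O(1)}$, regret $O(\sqrt{CT})$ therefore takes $\Theta(\sqrt{CT}\ln N)$ counters in both classes.
- For $C\ge2$ and $N\ge T$, we construct a trace showing that FTPL-JL needs $\Omega(CT)$ counters for the same regret. This disproves [1, Thm. 2].

Section II defines the policy classes and Section III presents FTPL-TM. Section IV gives the upper and lower bounds, Section V treats FTPL-JL, and Section VI concludes.

## II. Problem Description and Background

A cache holds $C$ of $N>C$ files and serves $T$ requests.

**Requests and popularity.** The requests $g_1,\dots,g_T\in[N]$ are fixed in advance. The vector $\boldsymbol n_t$ counts the requests for each file up to time $t$.

**Regret.** The cache $\boldsymbol x_t\in\{0,1\}^N$ has $C$ ones and is chosen before $g_t$ is seen. The regret is
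$$R_T=\max_{\boldsymbol x}\langle \boldsymbol x,\boldsymbol n_T\rangle-\sum_{t=1}^T x_{t,g_t}.$$
We write $\bar R$ for the maximum of $\mathbb E[R_T]$ over request sequences.

**Randomness.** All random choices of a policy come from a seed $\omega$. As in [1], values that can be regenerated from the seed are not charged to memory.

**Sketch.** An $M$-bit linear sketch is an additive map $\Pi:\mathbb Z^N\to G$, determined by $\omega$, into an abelian group with at most $2^M$ elements. Its state is $\boldsymbol y_t=\Pi\boldsymbol n_t$. A sketch with *$k$ counters* is a $k\times N$ integer matrix with entries in $[-T,T]$. Reduction modulo $2T^2+1$ loses nothing, so such a sketch has $M=k\log_2(2T^2+1)$.

**Scores.** The seed also determines arbitrary real functions $f_t(i,\boldsymbol y)$. File $i$ starts with score $s_{0,i}=f_0(i,\boldsymbol 0)$. After request $t$:

- an *eager* policy sets $s_{t,i}=f_t(i,\boldsymbol y_t)$ for every file;
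- a *lazy* policy does so only for $i=g_t$ and keeps the other scores.

**Decision.** The cache $\boldsymbol x_{t+1}$ holds the $C$ highest scores, with ties broken by file index.

Eager policies include every rule that maps the sketch, the time and the seed to a cache. FTPL-JL, as defined by its decision rule [1, Eq. (11)], is lazy.

Its pseudocode [1, Alg. 1] is a *queue version*. This version remembers only the cached scores, and a missed file replaces the lowest cached file if its score is higher. The lazy and queue versions agree whenever no file's score ever decreases.

## III. The FTPL-TM Algorithm

FTPL-TM uses a Count-Min sketch [8] with $2b$ rows of $w\ge2$ counters, where $b=\lceil\log_2(Nw)\rceil$. Row $r$ has a hash function $\chi_r:[N]\to[w]$ under which two distinct files collide with probability at most $1/w$. The rows are independent.

Each file has one counter per row. Its estimate $\hat n_{t,i}$ is a *trimmed mean* (TM), namely the average of its $b$ smallest counters. Statistics other than the minimum have been used with Count-Min before [13]. We choose this one because deleting a row changes it very little.

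The score is $\hat n_{t,i}+\xi_i$, where
$$\xi_i=\eta U_i+\nu\gamma_i,\qquad \eta=\sqrt{T/C},\qquad \nu=1+\frac{8T}{wb}. \tag{1}$$
The $U_i$ are uniform on $[0,1]$, the $\gamma_i$ are exponential with mean 1, and all are independent.

**Algorithm 1** FTPL-TM (lazy version)

1. Set the counters to zero. Cache the $C$ files with the largest $\xi_i$, with scores $\xi_i$.
2. **for** $t=1$ to $T$ **do**
3. &emsp;Increment counter $\chi_r(g_t)$ in every row $r$.
4. &emsp;$s:=\hat n_{t,g_t}+\xi_{g_t}$.
5. &emsp;**if** $g_t$ is cached, set its score to $s$;
6. &emsp;**else if** $s$ exceeds the lowest cached score, replace that file by $g_t$ with score $s$.
7. **end for**

Line 3 updates the sketch and line 4 rescores the requested file. Scores never decrease, so lines 5–6 maintain exactly the $C$ highest scores. The policy stores $2bw$ counters and $C$ scored identifiers. The eager version uses the same sketch and noise but rescores every file.

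## IV. Regret Guarantees and Their Limits

### A. Upper bound

We start with the properties of the noise. Both of its components appear in [4].

**Lemma 1.** *For $\xi$ as in (1), any real $z$ and any $a\ge0$:*

1. $\Pr(z-a<\xi\le z)\le a/\eta$;
2. $\Pr(\xi>z-a)\le e^{a/\nu}\Pr(\xi>z)$;
3. $\Pr(z-a<\xi\le z)\le (a/\nu)\Pr(\xi>z-a)$.

*Proof.* Condition on $\gamma$ for the first claim and on $U$ for the second. The third follows from the second and $1-e^{-a/\nu}\le a/\nu$. □

**Theorem 1.** *Both versions of FTPL-TM satisfy*
$$\bar R\le 2\sqrt{CT}+\frac{20\,CT}{w}+C(1+\ln N).$$

The proof is in Appendix A. The difficulty is that the cache favors files whose estimates are inflated by collisions. We remove this dependence one row at a time.

### B. Lower bound

The next lemma is known [3]. We include a proof to have an explicit constant.

**Lemma 2.** *If $N\ge2C$ and $T\ge C$, every policy has $\bar R\ge\sqrt{CT}/4$.*

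*Proof.* Request independent uniform files from $C$ pairs. Any policy has at most $T/2$ expected hits. The count difference $X$ in a pair has $\mathbb EX^2=v:=T/C$ and $\mathbb EX^4\le v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|X|\ge\sqrt v/2$. Caching the better file of each pair yields $T/2+C\,\mathbb E|X|/2$ expected hits. □

We measure entropy $\mathsf H$ and mutual information $I$ in nats, and use two standard facts.

- **(I1)** If $A$ has independent coordinates, then $\sum_{j\in Q}I(A_j;V)\le I(A_Q;V)$, and $I(A_j;V\mid A_Q)$ is nondecreasing in the set $Q\not\ni j$.
- **(I2)** If $V$ and $V'$ are independent given $A$, then $I(A;V,V')\le I(A;V)+I(A;V')$.

**Lemma 3.** *Let $A$ be uniform on $[\ell]^m$ with $\ell\ge e^4$. Let $V$ be any random variable, and put $p_j(a)=\Pr(A_j=a\mid V)$. For every fixed $Q\subseteq[m]$,*
$$\mathbb E\sum_{j\in Q}\ \sum_{a:\,p_j(a)>\ell^{-1/2}}p_j(a)\le\frac{4\,I(A_Q;V)}{\ln\ell}.$$

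*Proof.* With $z_a=\ell p_j(a)$, we have $I(A_j;V)=\mathbb E\,\ell^{-1}\sum_a(z_a\ln z_a-z_a+1)$. Every summand is nonnegative. If $z_a>\sqrt\ell$, it is at least $z_a(\ln\ell)/4$. Sum over $j$ and use (I1). □

Arrange $m\ell$ files in $m$ *cells* of size $\ell$, and name them $(j,a)\in[m]\times[\ell]$. Let $\Lambda(q,A)$ be the count vector with $q_j$ requests for file $(j,A_j)$, for each $j$. A *layer of height $h$* is a random vector $\Lambda(q,A)$, where $q\in\{0,\dots,h\}^m$ is fixed and $A$ is uniform and independent of $\omega$.

The following lemma is the main tool. It finds a small amount of background traffic after which an $M$-bit sketch carries only $O(M/\ln h)$ information about any layer of height $h$. Stacking geometric scales is an idea from [11], [12], where known scales are subtracted during decoding. Requests cannot be subtracted, and our policy has to perform well at only one horizon. We therefore find one uninformative scale and transfer it to all counts by a two-digit expansion.

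**Lemma 4.** *Fix an $M$-bit linear sketch and an integer $h\ge1$. Let $S=1+\lfloor\log_{2000}(h/\lceil\sqrt h\rceil)\rfloor$. There is a sum $Z$ of at most $2S$ independent layers, each of height at least $\sqrt h$ and of total height at most $3h/1999$, such that*
$$I\big(A;\,\Pi(\Lambda(q,A)+Z)\mid\omega\big)\le\frac{2M\ln2}{S}\qquad\text{for all }q\in\{0,\dots,h\}^m.$$
*Here $A$ is uniform and independent of $(Z,\omega)$.*

*Proof.* Put $\lambda_s=2000^s\lceil\sqrt h\rceil$ for $0\le s<S$, so that $\lambda_s\le h$. Start from $Z_0=0$. At stage $s$, look for $q\in\{0,\dots,\lambda_s\}^m$ with
$$I\big(A;\Pi(\Lambda(q,A)+Z_s)\mid\omega\big)>M\ln2/S. \tag{2}$$
If one exists, set $Z_{s+1}=Z_s+\Lambda(q,A)$ with a fresh $A$, and regard the new layer as having height $\lambda_s$.

Translation in $G$ preserves entropy, so the left side of (2) equals $\mathsf H(\Pi Z_{s+1}\mid\omega)-\mathsf H(\Pi Z_s\mid\omega)$. These entropies never exceed $M\ln2$. Hence the search fails at some stage $s<S$.

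Let $\lambda=\lambda_s$ and $\kappa=\lceil h/\lambda\rceil\le\lambda$. Take independent copies $Z',Z''$ of $Z_s$, and set $Z=\kappa Z'+Z''$. Its total height is at most $(\kappa+1)\lambda/1999\le3h/1999$.

Division with remainder writes any $q\in\{0,\dots,h\}^m$ as $\kappa q'+q''$ with $q',q''\in\{0,\dots,\lambda\}^m$. By linearity,
$$\Pi(\Lambda(q,A)+Z)=\kappa\,\Pi(\Lambda(q',A)+Z')+\Pi(\Lambda(q'',A)+Z'').$$
The two sketches on the right are independent given $(A,\omega)$, and (2) fails for both. Data processing and (I2) finish the proof. □

We can now state the main result.

**Theorem 2.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $C^2\le T\le N$, and consider a policy with an $M$-bit linear sketch and $\bar R\le c_0T$. Then*
$$M\ge c_1\frac{CT}{\bar R}\ln N\,\ln T\quad\text{if it is eager},$$
$$M\ge c_1\frac{CT}{\bar R}\ln\frac T{\bar R}\,\ln T\quad\text{if it is lazy}.$$

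The proof is in Appendix B. After the background traffic, requests come at random from two sets with a small intersection. Files in the intersection are twice as popular, but the sketch does not locate them. Set intersection is a classical source of streaming lower bounds [14], and [10] mixes two inputs in a similar way to build an adaptive adversary. Our adversary is oblivious.

**Corollary 1.** *Fix $d\ge1$ and let $C^2\le T\le N\le T^d$. The minimax regret of eager policies with $k$ counters is*
$$\Theta\Big(\min\Big\{T,\ \sqrt{CT}+\frac{CT\ln N}{k}\Big\}\Big).$$
*For fixed $\epsilon>0$, the same holds for lazy policies when $k\ge CT^\epsilon$. The constants depend only on $d$ and $\epsilon$.*

*Proof.* For the upper bound, apply Theorem 1 with $w=\min\{T,\lfloor k/(2\lceil\log_2 (NT)\rceil)\rfloor\}$, and note that $C\ln N=O(\sqrt{CT})$. If $w<2$, use $\bar R\le T$.

The eager lower bound follows from Lemma 2, Theorem 2 and $M=O(k\ln T)$. For a lazy policy with $\bar R\le T^{1-\epsilon/2}$, we have $\ln(T/\bar R)=\Omega(\ln N)$, so the same argument applies. Otherwise $\bar R>T^{1-\epsilon/2}=\Omega(CT\ln N/k)$. □

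## V. A Worst-Case Trace for FTPL-JL

FTPL-JL draws the entries of $\Pi$ independently. Each is $+1$ or $-1$ with probability $1/6$ each, and $0$ otherwise. Let $\Pi_g$ be column $g$. Expanding [1, Eq. (9)], a file $g$ requested at time $t$ receives the score
$$\frac3k\langle \boldsymbol y_{t-1},\Pi_g\rangle+\frac{3\|\Pi_g\|^2-k}{2k}+\eta\gamma_g. \tag{3}$$
Here $\eta$ is the learning rate of FTPL-JL and $\gamma_g$ is exponential with mean 1. Before its first request, the file has score $\eta\gamma_g$.

**Trace.** Let $P=\lfloor T/(130\max\{C,\sqrt k\})\rfloor$. The trace ends with $P$ rounds. Each round requests the same $C-1$ *targets* once each, and then $64C$ *one-time files* that appear nowhere else. All earlier requests, at least $T/2$ of them, go to one further *hot* file.

The hot file adds an error of order $T/\sqrt k$ to the other scores. One-time files then keep displacing the targets.

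**Theorem 3.** *Let $C\ge2$, $N\ge T$, $k\ge1$ and $\eta>0$. Both the lazy and the queue version of FTPL-JL satisfy*
$$\bar R\ge\frac1{25000}\min\Big\{T,\frac{CT}{\sqrt k}\Big\}-2C.$$

The proof is in Appendix C. For fixed $C$ and $k$ and for $N=T$, the regret is linear in $T$, contrary to [1, Thm. 2].

The error lies in [1, Eq. (16)], an integration by parts that omits the boundary term of the exponential density. That formula would give every file the same caching probability. The proof in [1] applies Jensen's inequality to it, and so concludes that unbiased estimates are enough.

**TABLE I:** Counters for regret $R$. We assume $C\ge2$, $C^2\le T\le N\le T^d$, and that $R$ lies between a large constant times $\sqrt{CT}$ and a small constant times $T$.

| Policy | Counters |
|---|---|
| Any eager policy | $\Omega((CT/R)\ln N)$ |
| Any lazy policy | $\Omega((CT/R)\ln(T/R))$ |
| FTPL-TM, eager or lazy | $O((CT/R)\ln N)$ |
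| FTPL-JL | $\Omega((CT/R)^2)$ |

## VI. Conclusions

Scoring files from a linear sketch can give order-optimal regret. For $C^2\le T\le N\le T^{O(1)}$, it takes $\Theta(\sqrt{CT}\ln N)$ counters, and no other matrix or estimator improves this order. The constants in our lower bounds are not optimized.

Theorem 2 does not cover nonlinear summaries or policies with further per-file state. Two questions remain open: the exact lazy rate when $k/C=T^{o(1)}$, and whether Theorem 2 extends to queue versions whose scores may decrease arbitrarily.

## Appendix

### A. Proof of Theorem 1

First fix the hash functions and take probabilities over the noise. Ties have probability zero.

Let $s_{t,i}=\hat n_{t,i}+\xi_i$ be the eager scores, and let $\theta_{t,i}$ be the $C$-th largest score among files other than $i$. This threshold is independent of $\xi_i$ and nondecreasing in $t$. Define
$$p_{t,i}=\Pr(s_{t,i}>\theta_{t,i}),\qquad \delta_{t,i}=\hat n_{t,i}-\hat n_{t-1,i},\qquad F=\sum_t\sum_{i\ne g_t}\delta_{t,i}\,p_{t,i}.$$
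We have $\delta_{t,g_t}=1$. The sum of the $b$ smallest counters grows by at most the total increment, so
$$0\le\delta_{t,i}\le\frac1b\sum_{r=1}^{2b}\mathbf 1\{\chi_r(i)=\chi_r(g_t)\}. \tag{4}$$

**Eager regret.** Let $\Phi_t$ be the sum of the $C$ largest scores. The estimates never fall below the true counts, so $\Phi_T\ge\max_{\boldsymbol x}\langle\boldsymbol x,\boldsymbol n_T\rangle$. Also $\mathbb E\Phi_0\le C\eta+C\nu(1+\ln N)$, and
$$\Phi_t-\Phi_{t-1}\le x_{t+1,g_t}+\sum_{i\ne g_t}\delta_{t,i}\,x_{t+1,i}.$$
If $x_{t+1,g_t}>x_{t,g_t}$, then $\theta_{t-1,g_t}-1<s_{t-1,g_t}\le\theta_{t-1,g_t}$. By Lemma 1(1), this has probability at most $1/\eta$. Summing over $t$ gives
$$\mathbb E_\xi R_T\le C\eta+T/\eta+C\nu(1+\ln N)+F. \tag{5}$$

**Cost of stale scores.** Let $g=g_t$, and let $\tau$ be its previous request time, or $0$ if there is none. Its lazy score is $s_{\tau,g}$, and no lazy score exceeds the eager one.

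Hence an eager hit together with a lazy miss at time $t$ implies $s_{\tau,g}\le\theta_{t-1,g}<s_{t-1,g}$. For some $u$ with $\tau<u<t$, we then have $s_{u-1,g}\le\theta_{t-1,g}<s_{u,g}$. By Lemma 1(3), for each $u$ this has probability at most
$$\frac{\delta_{u,g}}{\nu}\Pr(s_{u,g}>\theta_{t-1,g})\le\delta_{u,g}\,p_{u,g}.$$
Each pair $(u,g)$ arises for at most one $t$ and satisfies $g\ne g_u$. So both versions satisfy (5) with $2F$ in place of $F$.

**Bound on $F$.** Now let the hash functions be random. Let $\mathcal G$ be the event that every file has at least $b+1$ counters whose excess over its true count at time $T$ is at most $8T/w$. Excesses only grow, so the same then holds at all earlier times.

By Markov's inequality, a given counter fails with probability at most $1/8$. Thus
$$\Pr(\mathcal G^c)\le N\binom{2b}{b}8^{-b}\le N2^{-b}\le1/w.$$

Let $\hat n^{(r)}_{t,i}$ be the average of the $b$ smallest counters outside row $r$, and define $p^{(r)}_{t,i}$ from these estimates. These probabilities do not depend on $\chi_r$, and $\sum_ip^{(r)}_{t,i}=C$.

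Deleting a row replaces at most one of the $b$ smallest counters by the next one. So on $\mathcal G$, for all $t$, $i$ and $r$,
$$0\le\hat n^{(r)}_{t,i}-\hat n_{t,i}\le 8T/(wb)\le\nu.$$
Thus deletion does not lower a file's score, and it raises the file's threshold by at most $\nu$. Lemma 1(2) gives $p_{t,i}\le e\,p^{(r)}_{t,i}$. Using (4) and the independence of the rows,
$$\mathbb E[F\mathbf 1_{\mathcal G}]\le\frac eb\sum_{t,r}\sum_{i\ne g_t}\Pr\big(\chi_r(i)=\chi_r(g_t)\big)\,\mathbb Ep^{(r)}_{t,i}\le\frac{2e\,CT}{w}.$$

**Last step.** Outside $\mathcal G$ the regret is at most $T$. Since $b\ge1+\ln N$, we obtain
$$\mathbb ER_T\le2\sqrt{CT}+C(1+\ln N)+(8+4e+1)\,CT/w.$$
Finally, $9+4e<20$. □

### B. Proof of Theorem 2

**Parameters.** Set
$$L=\lfloor T/(80\bar R)\rfloor,\qquad m=2CL,\qquad h=\lceil T/m\rceil.$$
Our assumptions imply $N\ge 2C$, so Lemma 2 gives $T\ge400CL^2$. By taking $c_0$ small, we may assume that $L$, and hence $T$, exceeds any given constant. Since $C^2\le T$, we have $m\le T^{3/4}/10$ and $h\ge10T^{1/4}$.

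For an eager policy, take the cell size $\ell=\lfloor N/m\rfloor\ge\max\{200L,N^{1/4}\}$. For a lazy policy, take $\ell=L$. In both cases $m\ell\le N$.

In Lemma 4 we have $S\ge\log_{2000}(\sqrt h/2)\ge(\ln T)/61$. Its information bound is therefore at most $\mu:=85M/\ln T$. We will derive a contradiction from
$$\mu\le CL\ln\ell/4000. \tag{6}$$
This proves the theorem, because $L\ge T/(160\bar R)$ and, for small $c_0$, $\ln L\ge\frac12\ln(T/\bar R)$.

**Hidden files.** Draw $A$ uniformly from $[\ell]^m$, and draw $B$ as follows.

- In the lazy case, $B$ is an independent copy of $A$.
- In the eager case, put each cell in a set $D$ independently with probability $1/L$. Set $B_j=A_j$ for $j\in D$, and draw the other $B_j$ independently and uniformly.

Call cell $j$ and file $(j,A_j)$ *heavy* if $A_j=B_j$. Cells are heavy independently, each with probability at least $1/L$.

**Requests.** For every time $t$, independently draw a uniform cell $J_t$, a fair coin with sides $\mathsf A$ and $\mathsf B$, and a uniform *filler* file in cell $J_t$. Call these draws the *schedule*.

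Take independent copies $Z^A,Z^B$ of the vector in Lemma 4, independent of everything else, and play their layers one after another. A layer $\Lambda(q,A')$ of height $h'$ lasts $4mh'$ steps. The first $q_j$ draws of cell $j$ in these steps request $(j,A'_j)$, and further draws request the filler. This prefix ends at a time $t_0\le24mh/1999\le T/40$.

After $t_0$, the request is $(J_t,A_{J_t})$ or $(J_t,B_{J_t})$, according to the coin. The whole sequence is independent of $\omega$.

Call the schedule *good* if:

- during each layer of height $h'$, every cell is drawn at least $h'$ times; and
- after $t_0$, every cell–coin pair is drawn at most $h$ times.

By Chernoff bounds, the schedule is bad with probability at most $4Sm\,e^{-\sqrt h}+2m\,e^{-h/6}\le0.01$.

For a fixed good schedule and $u\ge t_0$, we can write $\boldsymbol y_u=\alpha_u+\beta_u+\varphi_u$, where
$$\alpha_u=\Pi(\Lambda(q^A_u,A)+Z^A),\qquad \beta_u=\Pi(\Lambda(q^B_u,B)+Z^B).$$
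The vectors $q^A_u,q^B_u\in\{0,\dots,h\}^m$ are fixed, and the filler term $\varphi_u$ is determined by $\omega$. Lemma 4 gives
$$I(A;\alpha_u\mid\omega)\le\mu,\qquad I(B;\beta_u\mid\omega)\le\mu. \tag{7}$$

Let $X_t$ be the number of heavy files in $\boldsymbol x_{t+1}$. We claim that
$$\mathbb EX_t\le C/2\qquad\text{for }t_0+4m\le t<T. \tag{8}$$
Bad schedules contribute at most $0.01C$ to this expectation.

**Proof of (8) for eager policies.** Fix a good schedule. The cache is determined by $V=(\omega,\alpha_t,\beta_t)$.

The set $D$ is independent of $(A,\alpha_t,\omega)$. By the chain rule, (I1) and (7),
$$I(A_D;\alpha_t\mid D,\omega)\le\mathbb E_D\sum_{j\in D}I(A_j;\alpha_t\mid A_1,\dots,A_{j-1},\omega)\le\mu/L.$$
By symmetry, the same bound holds for $B_D=A_D$ and $\beta_t$. Given $(D,A_D,\omega)$, the variables $\alpha_t$ and $\beta_t$ are independent. Hence (I2) yields $I(A_D;V\mid D)\le2\mu/L$.

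Apply Lemma 3 conditionally on $D$, with $Q=D$. The expected number of cached heavy files in cells of $D$ is the expected sum of $p_j(a)$ over cached $(j,a)$ with $j\in D$. Terms of size at most $\ell^{-1/2}$ contribute at most $C/\sqrt\ell$. The others contribute at most $8\mu/(L\ln\ell)\le C/500$.

Outside $D$, the expected number of heavy cells is at most $m/\ell\le C/100$. These bounds and the contribution of bad schedules sum to less than $C/2$.

**Proof of (8) for lazy policies.** Here the cache depends on the sketch at many past times. Split the last $80\lfloor m/20\rfloor\in[3m,4m]$ steps up to time $t$ into 80 windows of equal length. Say that a cell *belongs* to a window if it is drawn exactly once there and is not drawn again up to time $t$.

A cell that belongs to no window is either not drawn in these steps, or is drawn more than once in the window of its last draw. This has probability at most $e^{-3}+1/20<0.1$. The event depends only on the schedule, and the expected number of heavy cells is $m/L=2C$. So these cells contribute at most $0.2C$ to $\mathbb EX_t$.

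Now fix a good schedule and a window. Each cell that belongs to the window names one requested file, whose score was set in the window and is unchanged at time $t$. Let $\mathcal L$ consist of the $C$ such cells whose files rank highest, or all of them if there are fewer. If a heavy file is cached and its cell belongs to the window, then its cell lies in $\mathcal L$.

Let $u\ge t_0$ be the time just before the window, and let $Q$ be the set of cells drawn with coin $\mathsf A$ in the window. Put
$$V=(\omega,\alpha_u,A_Q),\qquad Y=(B,Z^B).$$
The pair $(V,Y)$ determines $\boldsymbol y_u$ and all requests in the window, and hence determines $\mathcal L$.

Moreover, $Y$ is independent of $(A,V)$. So, in the notation of Lemma 3, cell $j$ is heavy with conditional probability $p_j(B_j)$ given $(V,Y)$. By (7),
$$I(A_{Q^c};V)=I(A_{Q^c};\alpha_u\mid A_Q,\omega)\le\mu.$$
Since $B_j$ is uniform and independent of $V$, Lemma 3 and (6) give
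$$\mathbb E\sum_{j\in\mathcal L\setminus Q}p_j(B_j)\le\frac C{\sqrt L}+\frac1L\,\mathbb E\sum_{j\notin Q}\ \sum_{a:\,p_j(a)>L^{-1/2}}p_j(a)\le\frac C{\sqrt L}+\frac C{1000}.$$

This bounds the expected number of heavy cells of $\mathcal L$ whose single draw had coin $\mathsf B$. The symmetric argument handles coin $\mathsf A$. Summing over the windows, for large $L$,
$$\mathbb EX_t\le0.01C+0.2C+160\big(C/\sqrt L+C/1000\big)\le C/2.$$

**From (8) to regret.** Consider a static cache of $C$ files $(j,A_j)$ that contains as many heavy files as possible. Split the cells into $C$ groups of size $2L$. Each group contains a heavy cell with probability at least $1-e^{-2}>0.86$. So after $t_0$, this cache hits with probability at least $1.86C/(2m)$.

For $t$ as in (8), the policy hits at time $t+1$ with probability at most $(C+\mathbb EX_t)/(2m)\le1.5C/(2m)$. The difference is at least $0.09/L$.

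In each of the first $t_0+4m\le T/20$ steps, the policy hits with probability at most $C/m=1/(2L)$, because the cell is uniform and independent of the past. Therefore
$$\bar R\ge\mathbb ER_T\ge\Big(0.95\cdot0.09-\frac1{40}\Big)\frac TL>0.06\,\frac TL\ge4.8\,\bar R.$$
This is impossible since $\bar R>0$, so (6) is false. □

### C. Proof of Theorem 3

If $P<4$, the stated bound is negative, and a constant trace has nonnegative regret. Assume $P\ge4$, so that $P+65C\le T/4$. The middle term of (3) lies in $[-1/2,1]$.

Fix a target $i$ and its request at a time $t$ in any round but the last. We show that its next request misses with probability at least $1/96$.

**The sketch is large.** Let $\boldsymbol v=\boldsymbol y_{t-1}-n_{t-1,i}\Pi_i$, which is independent of $(\Pi_i,\gamma_i)$. In each row, with probability at least $1/6$, the hot file's entry is nonzero and does not oppose the sign of the other files' sum. That coordinate of $\boldsymbol v$ then has magnitude at least $T/2$.

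The number of such coordinates is at most $k$ and has mean at least $k/6$. So it is at least $k/12$ with probability at least $1/12$. Condition on such a $\boldsymbol v$. For the rest of the round, each coordinate of the sketch stays within $P+65C\le T/4$ of its value in $\boldsymbol v$. Hence $\|\boldsymbol y_u\|^2\ge kT^2/192$ at those times $u$.

**The target scores low.** With conditional probability at least $1/4$, both $\langle\boldsymbol v,\Pi_i\rangle\le0$ and $\gamma_i\le\ln2$. By (3), the target's score is then at most $3P+\eta\ln2$.

**Many one-time files score high.** Consider a one-time file of this round, and condition on the columns and noises of all files requested earlier. The first term $X$ of its score is symmetric, with variance $\sigma^2\ge T^2/(64k)$. The matrix entries have zero fourth cumulant, so $\mathbb EX^4=3\sigma^4$. The Paley–Zygmund inequality and symmetry give $\Pr(X\ge\sigma/2)\ge3/32$.

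Since $\sigma/2\ge8P$, the file outscores the target with conditional probability at least $3/64$. The number of such files therefore stochastically dominates $\mathrm{Bin}(64C,3/64)$. By Chebyshev's inequality, it is at least $C$ with probability at least $1-3/(4C)\ge1/2$.

**The target misses.** With probability at least $\frac1{12}\cdot\frac14\cdot\frac12=\frac1{96}$, at least $C$ one-time files outscore the target before its next request. In the lazy version, this is a miss.

In the queue version, a hit would require the target to stay cached throughout. All $C$ of these files would then be admitted, and none could be evicted before the target. This would put $C+1$ files in the cache, so the request is again a miss.

**Total regret.** In either version, a one-time file can be a hit only if its noise is among the $C$ largest of its own and those of the files never requested. There are at least $T/2-1$ files never requested and at most $T/2$ one-time files. So the expected number of such hits is at most $C$.

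Comparing with the static cache that holds the hot file and the targets,
$$\mathbb ER_T\ge\frac{(C-1)(P-1)}{96}-C\ge\frac{CT}{25000\max\{C,\sqrt k\}}-2C.\qquad\square$$
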